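\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eu}{\mathrm e}
\newcommand{\C}{\mathcal C}

\title{Permutation Confidence Sets without an Excitation Condition:\\
Sharp Sample Count and Dimension-Free Shape Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Permuting the residuals of a linear regression yields confidence sets with an exact level $1-\alpha$ whenever the noise is exchangeable. Kolumb\'an, Vajk and Schoukens proved that these sets are bounded if the input is sufficiently exciting with respect to every permutation that is drawn. This paper removes that condition. For $d$ parameters, $n\ge d/\alpha+1$ samples and any full rank input that cannot reproduce a constant, the permutations can be chosen in polynomial time so that the level stays exact and the set is bounded for every output. For $n<d/\alpha$ there are inputs on which no valid method has a size bound that is uniform in the parameter, and the exact obstruction is identified for every input. For the original method, with uniformly drawn permutations, we show that the excitation condition holds with high probability once the largest leverage of the centred input is below an absolute constant, whatever the dimension. The analogous statement for sign perturbations is false. In both settings we also enclose the confidence set between two concentric ellipsoids with an explicit ratio.
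\end{abstract}

\section{Introduction}

A model fitted to noisy measurements is of limited use without a statement of its uncertainty. For short records and unknown noise distributions, such a statement can be obtained by perturbing the residuals in a way that preserves their joint law and ranking the original dataset among the perturbed ones. The level of the resulting confidence set is exact. An exact level does not make the set informative, however, since the set may extend to infinity.

Kolumb\'an, Vajk and Schoukens \cite{KVS} introduced a method of this kind for linear regression with exchangeable noise, using random permutations as perturbations. Their main theorem says that the confidence set is connected, and that it is bounded if the input is sufficiently exciting with respect to all the drawn permutations. This hypothesis is a random event. The theorem does not say how likely the event is, what can be done when it fails, or how large the set is when it holds.

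Most later work on these questions concerns the method of sign-perturbed sums (SPS) \cite{SPS}, which assumes symmetric noise. Car\`e \cite{Care} expressed the boundedness of SPS sets as an excitation condition and suggested using it to design algorithms with bounded output. Szentp\'eteri and Cs\'aji \cite{SC} bounded the diameter of SPS sets for subgaussian noise and incoherent inputs, with a sample count at least of order $d^2\log d$ for $d$ parameters. For permutations, they proved strong consistency in fixed dimension under moment and mixing assumptions \cite{RPS}.

A related literature tests a few coefficients in the presence of nuisance regressors. The exact test of Lei and Bickel \cite{LB} needs about $d/\alpha$ samples in order to be defined, the conservative test of \cite{WWW} needs about $2d$, and permutation groups adapted to the input are used to gain power in \cite{WWWZ,LZZ}. These results do not bound the confidence set of the whole parameter vector.

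We strengthen the theorem of \cite{KVS} in two ways. First, we keep its performance measure, its acceptance rule and its number of permutations, but adapt the permutations to the input. The set is then \emph{always} bounded, for \emph{every} full rank input without a constant in its row space, as soon as $n\ge d/\alpha$ (one more sample is needed for centred inputs). This threshold is optimal among all methods. Second, for the unmodified method we replace the random hypothesis by a deterministic one: the largest leverage $\tau$ should be below an absolute constant. The matrix Bernstein inequality for permutations \cite{MJCFT} would require $\tau\log d$ to be small instead. Both results are accompanied by inner and outer ellipsoids that are valid for every output. To our knowledge, these are the first nonasymptotic size guarantees for this method.

Section~\ref{sec:frame} recalls the method and describes its geometry for given permutations. Section~\ref{sec:drop} constructs the adapted permutations, and Section~\ref{sec:unif} treats the uniform ones. The matching negative result is in Section~\ref{sec:neg}, and Section~\ref{sec:conc} discusses what remains open.

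\section{Permuted Datasets}
\label{sec:frame}

We consider the linear regression problem
\begin{equation}\label{eq:model}
Y=X^T\theta^*+N,
\end{equation}
where the input $X\in\R^{d\times n}$ is deterministic with rank $d\ge1$. The noise is exchangeable, that is, $PN$ has the law of $N$ for every permutation matrix $P$. No moments are assumed unless stated.

Let $V\subset\R^n$ be the row space of $X$ and let $H=X^T[XX^T]^{-1}X$ be the orthogonal projection onto $V$. We write $\hat\theta$ for the least squares estimate, $\hat N=(I-H)Y$ for its residual, and $\|\theta\|_X=\|X^T\theta\|$. Unmarked norms are Euclidean or spectral. The all-one vector is $\one$, the coordinate vectors are $\delta_j$, and $\Pi$ is a uniformly random $n\times n$ permutation matrix.

\begin{assum}[No constant regressor]\label{as:const}
$\one\notin V$.
\end{assum}

Adding a constant to the noise preserves exchangeability, so this assumption is needed for $\theta^*$ to be identifiable. We call the input \emph{centred} if $X\one=0$. Let $E=\one^\perp$ for a centred input and $E=\R^n$ otherwise, and put
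\[
\nu=\dim E\in\{n-1,n\}.
\]
Every permuted copy of $V$ lies in $E$. Under Assumption~\ref{as:const}, subtracting the sample means from $Y$ and from the rows of $X$ gives a model of the form \eqref{eq:model} with the same parameter, exchangeable noise and a centred input of rank $d$. Thus the user can always centre the input. The same step removes an intercept.

\subsection{Building blocks of the test}

Fix integers $1\le q<m$ and let $\alpha=q/m$. All randomization below is independent of $N$.

\textit{i. Perturbations.} The residual $Y-X^T\theta$ is multiplied by permutation matrices $P_1=I,P_2,\dots,P_m$. In the \emph{uniform setup} of \cite{KVS}, the matrices $P_2,\dots,P_m$ are independent and uniform. In a \emph{list setup}, we fix permutation matrices $S_1,\dots,S_m$ that may depend on $X$, draw a uniform permutation $\omega$ of $\{1,\dots,m\}$, and set
\[
P_i=S_{\omega(i)}S_{\omega(1)}^T .
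\]
This way of using a list that is not a group is due to Hemerik and Goeman \cite{HG}; see also \cite{RBCT}.

\textit{ii. Performance measure.} As in \cite{KVS}, $Z_i(\theta)=\|HP_i(Y-X^T\theta)\|^2$.

\textit{iii. Ordering.} The indices are sorted by decreasing $Z_i(\theta)$. Ties are resolved by one independent uniform permutation $\pi$ of $\{1,\dots,m\}$.

\textit{iv. Acceptance.} The confidence set $\C$ consists of those $\theta$ for which at least $q$ indices precede the index $1$.

In both setups
\begin{equation}\label{eq:exact}
\Prob(\theta^*\in\C)=1-\alpha .
\end{equation}
For the uniform setup this is proved in \cite{KVS}. For a list setup, $N'=S_{\omega(1)}^TN$ has the law of $N$ for each value of $\omega$, so it is independent of $\omega$. Given $N'$, the values $Z_i(\theta^*)=\|HS_{\omega(i)}N'\|^2$ are a uniform shuffle of $m$ fixed numbers. After the ties are resolved, the position of $1$ is therefore uniform on $\{1,\dots,m\}$, which gives \eqref{eq:exact}.

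\subsection{Geometry for given permutations}

The input is sufficiently exciting with respect to $P$, in the sense of \cite{KVS}, if $XX^T-XP^THPX^T$ is positive definite. This is equivalent to $\|HPH\|<1$, and also to $V\cap P^TV=\{0\}$.

We call an index $i\ge2$ \emph{active} if it precedes $1$ at $\theta=\hat\theta$. Since $Z_1(\hat\theta)=0$, an index can be inactive only through the tie $HP_i\hat N=0$.

\begin{defn}[$\kappa$-ellipsoidal set]
Let $r_i^2$ be the decrease of the residual sum of squares when the rows of $XP_i$ are added to the regressors, and let $r$ be the $q$th largest of $r_2,\dots,r_m\ge0$. The set $\C$ is \emph{$\kappa$-ellipsoidal} if
\[
\{\theta:\|\theta-\hat\theta\|_X<r/\kappa\}\ \subset\ \C\ \subset\ \{\theta:\|\theta-\hat\theta\|_X\le\kappa r\}.
\]
\end{defn}

Part (a) of the next lemma is the convexity argument of \cite{KVS,SPS}. Part (b) replaces the sufficient condition of \cite{KVS} by a necessary and sufficient one. A computation related to (c) appears for SPS in \cite{SC}.

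\begin{lem}\label{lem:geom}
Fix $Y$, $\pi$ and $P_2,\dots,P_m$.
\begin{enumerate}
\item[(a)] If at least $q$ indices are active, then $\C$ is star convex with centre $\hat\theta$. Otherwise $\C$ is empty.
\item[(b)] $\C$ is unbounded if and only if some nonzero $v\in V$ satisfies $P_iv\in V$ for at least $q$ active indices $i$.
\item[(c)] If $\|HP_iH\|\le\mu<1$ for all $i\ge2$, then $\C$ is $\kappa$-ellipsoidal with $\kappa=\sqrt{(1+\mu)/(1-\mu)}$.
\end{enumerate}
\end{lem}

\begin{proof}
Use $v=X^T(\hat\theta-\theta)\in V$ as the variable. Then
\[
\Delta_i(v):=Z_1-Z_i=\|v\|^2-\|HP_i(\hat N+v)\|^2
\]
is a convex function with quadratic part $\|(I-H)P_iv\|^2$. The set $\C_i$ on which $i$ precedes $1$ is $\{\Delta_i\le0\}$ or $\{\Delta_i<0\}$, depending on $\pi$, so it is convex. If $i$ is active, then $0\in\C_i$. If it is not, then $HP_i\hat N=0$ and $\C_i=\{\Delta_i<0\}=\emptyset$. Hence $\C$ is the union of the sets $\bigcap_{i\in J}\C_i$ over all sets $J$ of $q$ active indices. This proves (a).

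Suppose that $v\ne0$ and $P_iv\in V$ for all $i\in J$. Then $\langle HP_i\hat N,P_iv\rangle=\langle\hat N,v\rangle=0$, so $\Delta_i(tv)=\Delta_i(0)$ for all real $t$, and $\C$ contains a line. If there is no such $v$, then $\sum_{i\in J}\Delta_i$ has a positive definite quadratic part, and $\bigcap_{i\in J}\C_i$ is bounded. This proves (b).

For (c), the singular value decomposition gives orthonormal bases $(a_k)$ of $V$ and $(b_k)$ of $P_i^TV$ with $\langle a_k,b_k\rangle=c_k\in[0,\mu]$ and $\langle a_k,b_l\rangle=0$ for $k\ne l$. Write $b_k=c_ka_k+s_ka_k'$ with $s_k=\sqrt{1-c_k^2}$. The vectors $a_k'$ form an orthonormal basis of $(V+P_i^TV)\cap V^\perp$. Put $t_k=\langle v,a_k\rangle$ and $z_k=\langle\hat N,a_k'\rangle$. Then $\sum_k z_k^2=r_i^2$ and $Z_i=\sum_k(c_kt_k+s_kz_k)^2$, so
\[
\Delta_i(v)=\sum_k\left(s_k^2t_k^2-2c_ks_kt_kz_k-s_k^2z_k^2\right).
\]
The two inequalities $2s_k|t_kz_k|\le(1\mp c_k)t_k^2+(1\pm c_k)z_k^2$ place the $k$th term between $(1-c_k)t_k^2-(1+c_k)z_k^2$ and $(1+c_k)t_k^2-(1-c_k)z_k^2$. Therefore
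\[
(1-\mu)\|v\|^2-(1+\mu)r_i^2\ \le\ \Delta_i(v)\ \le\ (1+\mu)\|v\|^2-(1-\mu)r_i^2 .
\]
Thus $\|v\|<r_i/\kappa$ implies $v\in\C_i$, which in turn implies $\|v\|\le\kappa r_i$. The claim follows because $\C$ consists of the points lying in at least $q$ of the sets $\C_i$.
\end{proof}

The radius $r$ has the classical order $\sqrt d$ times the noise level.

\begin{lem}\label{lem:radius}
Let $X$ be centred and fix permutations with $\|HP_iH\|<1$ for all $i\ge2$.
\begin{enumerate}
\item[(a)] If $s_N^2=\sum_j(N_j-\bar N)^2/(n-1)$ is the sample variance of the noise, then $\Ex[r^2\mid s_N]\le d\,s_N^2/\alpha$.
\item[(b)] If the $N_j$ are independent with a fixed common law of variance $\sigma^2<\infty$, and $m$ is fixed, then $r^2/d\to\sigma^2$ in probability as $d\to\infty$, uniformly over such inputs and permutations.
\end{enumerate}
\end{lem}

\begin{proof}
We have $r_i^2=N^TMN$, where $M$ is the projection onto $(V+P_i^TV)\cap V^\perp$. It has rank $d$ and $M\one=0$. Given the order statistics of $N$, the second moment matrix of $N-\bar N\one$ is permutation invariant, annihilates $\one$ and has trace $(n-1)s_N^2$. It thus equals $s_N^2(I-\one\one^T/n)$, so $r_i^2$ has conditional mean $d s_N^2$. Now (a) follows from $qr^2\le\sum_{i\ge2}r_i^2$.

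In (b) we may assume $\Ex N_j=0$, because $M\one=0$. The off-diagonal part of $N^TMN/d$ has mean zero and variance at most $2\sigma^4/d$. The diagonal part is an average of the $N_j^2$ with nonnegative weights $M_{jj}/d\le1/d$ that sum to one. Truncating $N_j^2$ at a large fixed level and applying Chebyshev's inequality shows that this average tends to $\sigma^2$, uniformly in $M$.
\end{proof}

\section{Dropping the excitation condition}
\label{sec:drop}

This section shows that a suitable list makes any assumption on excitation unnecessary.

\begin{thm}\label{thm:main}
Let $X$ be any input of rank $d$ that satisfies Assumption~\ref{as:const}, and let $\alpha=q/m$ with $1\le q<m$.
\begin{enumerate}
\item[(a)] If $d\le\alpha\nu$, then a list $S_1,\dots,S_m$ with the following properties can be computed from $X$ in $O(mdn^3)$ arithmetic operations. The set $\C$ has level exactly $1-\alpha$. For every $Y$, $\omega$ and $\pi$ it is bounded and, unless empty, star convex with centre $\hat\theta$.
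\item[(b)] If $X$ is centred and $md<\nu$, then there is a list for which, in addition, $\C$ is $\kappa$-ellipsoidal for every $Y$, $\omega$ and $\pi$, where
\[
\kappa=\sqrt{\frac2\gamma-1},\qquad
\gamma=\left(\frac{\sqrt\nu-\sqrt{md}}{\sqrt\nu+\sqrt d}\right)^{2}.
\]
\end{enumerate}
\end{thm}

For the usual levels, such as $0.9$, $0.95$ and $0.99$, one can take $q=1$. Part (b) then covers the whole range $d<\alpha\nu$. The ratio $\kappa$ does not depend on the entries of $X$, and $\kappa=1+O(\sqrt{md/n})$ as $md/n\to0$.

\subsection{Construction of bounded sets}

The proof of (a) rests on the fact that a few transpositions put $V$ in general position relative to any other subspace. The existence of such a permutation can also be deduced from the classical irreducibility of the exterior powers of the standard representation of the symmetric group. The direct argument below yields an algorithm.

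\begin{lem}\label{lem:swap}
Under Assumption~\ref{as:const}, for every subspace $U\subset E$ there is a product $S$ of at most $d$ transpositions such that $W=S^TV$ satisfies $W\cap U=\{0\}$ or $W+U=E$.
\end{lem}

\begin{proof}
Let $W$ be a permuted copy of $V$ with neither property. It suffices to find a transposition that lowers $\dim(W\cap U)$, since this dimension is at most $d$ at the start.

Choose a nonzero $x\in W\cap U$ and a nonzero $y\in E$ orthogonal to $W+U$. The vector $x$ is not constant, because $\one\notin W$. The vector $y$ is not constant either. This is clear if $E=\one^\perp$, and otherwise it holds because $W$ is not orthogonal to $\one$.

There are indices $j,k$ with $x_j\ne x_k$ and $y_j\ne y_k$. Indeed, the graph that joins $j$ and $k$ when $x_j\ne x_k$ is complete multipartite with at least two parts, hence connected, and $y$ must change along one of its edges.

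Put $w=\delta_j-\delta_k$, so that $T=I-ww^T$ transposes $j$ and $k$. If $z\in W$ and $Tz\in U$, then
\[
0=y^TTz=-(y^Tw)(w^Tz).
\]
Hence $w^Tz=0$ and $Tz=z$. This shows that $TW\cap U\subset W\cap U\cap w^\perp$. The latter space does not contain $x$, so it is a proper subspace of $W\cap U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Start from $U_0=\{0\}$. For $i=1,\dots,m$, apply Lemma~\ref{lem:swap} to $U_{i-1}$ to get $S_i$ and $V_i=S_i^TV$, and set
\[
U_i=\begin{cases}
U_{i-1}+V_i&\text{if }U_{i-1}\cap V_i=\{0\},\\
U_{i-1}\cap V_i&\text{otherwise.}
\end{cases}
\]
At most $md$ transpositions are needed in total, and each is found by Gaussian elimination in $O(n^3)$ operations.

Let $c_i$ count the steps of the second kind among the first $i$. In such a step $U_{i-1}+V_i=E$, so $\dim U_i=id-c_i\nu$ for all $i$. Both kinds of step give $U_i\ne\{0\}$. Therefore $c_m\nu<md\le q\nu$, that is, $c_m\le q-1$.

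Fix $x\ne0$, and let $\chi(U)$ be $1$ if $x\in U$ and $0$ otherwise. In a step of the first kind, $\chi(U_{i-1})+\chi(V_i)\le\chi(U_i)$, because $x$ cannot lie in both spaces. In a step of the second kind, $\chi(U_{i-1})+\chi(V_i)\le1+\chi(U_i)$. Summing over the steps gives
\begin{equation}\label{eq:mult}
\sum_{i=1}^m\chi(V_i)\le c_m+\chi(U_m)\le q .
\end{equation}

Now let $v\in V$ be nonzero and take $x=S_{\omega(1)}^Tv$. Then $P_iv\in V$ holds exactly when $x\in V_{\omega(i)}$. This is the case for $i=1$, so by \eqref{eq:mult} it is the case for at most $q-1$ indices $i\ge2$. Lemma~\ref{lem:geom}(a,b) and \eqref{eq:exact} complete the proof.
\end{proof}

Empty sets arise only through ties. If $N$ has a density, then almost surely every index $i\ge2$ with $P_iV\ne V$ is active. By \eqref{eq:mult} there are at least $m-q$ such indices, so for $\alpha\le1/2$ the set contains $\hat\theta$ almost surely.

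\subsection{Shape of the confidence sets}

For (b), the permuted copies of $V$ must be separated by a definite angle. We obtain this from the work of Marcus, Spielman and Srivastava on Ramanujan graphs. The next lemma combines Theorems 3.3, 3.4, 4.1 and Lemma 3.5 of \cite{MSS4} with the formula for the symmetric additive convolution in \cite{MSSconv}. Theorem 3.4 is stated there as an upper bound, and the lower bound follows by applying it to $-B$. We write $\partial=\mathrm d/\mathrm dx$.

\begin{lem}[\cite{MSS4,MSSconv}]\label{lem:mss}
Let $B$ be a symmetric $n\times n$ matrix with $B\one=0$, and let $\varphi$ be a polynomial with $\det(xI-B)=x\cdot\varphi(\partial)x^{n-1}$. For independent uniform permutation matrices $S_1,\dots,S_m$,
\[
\Ex\det\Big(xI-\sum_{i=1}^mS_i^TBS_i\Big)=x\cdot\varphi(\partial)^mx^{n-1},
\]
and this polynomial has only real roots. For each $k$, with positive probability the $k$th largest eigenvalue of $\sum_iS_i^TBS_i$ is at least its $k$th largest root.
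\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Here $\nu=n-1$. For $1\le k<\nu$ let $p_k(x)=(1-\partial/\nu)^kx^\nu$ and $a=\nu-k$. Up to a constant factor, $p_k(x)$ equals $x^{a}L_k^{(a)}(\nu x)$, where $L_k^{(a)}$ is the Laguerre polynomial. By the three-term recurrence \cite[Section 5.1]{Szego}, the zeros of $L_k^{(a)}$ are the eigenvalues of the symmetric tridiagonal matrix with diagonal entries $2j-1+a$ for $j\le k$ and off-diagonal entries $\sqrt{j(j+a)}$ for $j<k$. Its $j$th Gershgorin interval lies between the two numbers
\[
\tfrac12\big(\sqrt{j+a}\pm\sqrt j\big)^2+\tfrac12\big(\sqrt{j-1+a}\pm\sqrt{j-1}\big)^2 .
\]
Since $\sqrt{j+a}-\sqrt j$ decreases and $\sqrt{j+a}+\sqrt j$ increases with $j$, the $k$ nonzero roots of $p_k$ lie in
\begin{equation}\label{eq:lag}
\Big[\big(1-\sqrt{k/\nu}\big)^2,\ \big(1+\sqrt{k/\nu}\big)^2\Big].
\end{equation}

Choose a symmetric $B$ with range $V$ whose nonzero eigenvalues are the nonzero roots of $p_d$. Then $B\one=0$ and $\det(xI-B)=xp_d(x)$. The expected polynomial in Lemma~\ref{lem:mss} is therefore $xp_{md}(x)$. By that lemma and \eqref{eq:lag}, there is a list for which the $(md)$th largest eigenvalue of $\sum_iS_i^TBS_i$ is at least $(1-\sqrt{md/\nu})^2$. By \eqref{eq:lag} again, $B\preceq(1+\sqrt{d/\nu})^2H$. So the $(md)$th largest eigenvalue of $\sum_iS_i^THS_i$ is at least $\gamma$.

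Write $H=\Phi\Phi^T$ with $\Phi^T\Phi=I_d$, and let $G=[S_1^T\Phi,\dots,S_m^T\Phi]\in\R^{n\times md}$. Then $GG^T=\sum_iS_i^THS_i$, so $G^TG\succeq\gamma I_{md}$. For $i\ne j$, the principal submatrix
\[
\begin{bmatrix}I_d&\Phi^TS_iS_j^T\Phi\\ \Phi^TS_jS_i^T\Phi&I_d\end{bmatrix}
\]
of $G^TG$ has smallest eigenvalue $1-\|HS_iS_j^TH\|$. It follows that $\|HP_iH\|\le1-\gamma$ for all $i\ge2$ and all $\omega$. Lemma~\ref{lem:geom}(c) gives the claim.
\end{proof}

\section{Small Leverage with Uniform Permutations}
\label{sec:unif}

We return to the unmodified method of \cite{KVS}. Here some condition on the input is needed. Take $X=[I_d\ \ 0]$ with $d<n$, which describes a finite impulse response model driven by a unit impulse. Let $q=1$ and let the noise have a density. If some $P_i$ maps at least one, but not all, of the first $d$ coordinates into the first $d$, then $\C$ is almost surely unbounded by Lemma~\ref{lem:geom}(b). Hence
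\[
\Prob(\C\text{ is bounded})\le\Big(\eu^{-d^2/n}+\tbinom nd^{-1}\Big)^{m-1}.
\]
For $d=10$, $n=200$ and $m=20$ this is below $10^{-4}$, whereas the list of Theorem~\ref{thm:main}(a) always gives a bounded set.

In this example single samples have leverage $H_{jj}=1$. The next theorem shows that the failure disappears once the largest leverage
\[
\tau=\max_jH_{jj}
\]
is below an absolute constant, even when $d$ is proportional to $n$.

\begin{thm}\label{thm:lev}
Let $X$ be centred, let $A\ge1$ and put $\mu=6000\sqrt{A\tau\ln(\eu/\tau)}$. Then
\[
\Prob\big(\|H\Pi H\|>\mu\big)\le n^{-A}.
\]
Consequently, if $\mu<1$, the uniform setup has the following property with probability at least $1-(m-1)n^{-A}$. The input is sufficiently exciting with respect to $P_2,\dots,P_m$, and for every $Y$ the set $\C$ is $\kappa$-ellipsoidal with $\kappa=\sqrt{(1+\mu)/(1-\mu)}$.
\end{thm}

The proof treats large and small coordinates separately, as Kahn and Szemer\'edi did for random regular graphs \cite{FKS}. An arbitrary subspace has no graph structure, so we supply a substitute by approximating its vectors with few columns of $H$. This is a greedy relative of Maurey's method \cite{Carl}. The important feature is that the errors are square summable over all scales, which avoids a factor $\log d$.

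Let $k^*$ be the smallest power of two that is at least $d+2$, and let $\mathcal K=\{2,4,8,\dots,k^*\}$. Note that $k^*\le4d\le4\tau n$, because $d=\operatorname{tr}H$. Let $\mathcal F_k$ be the family of subspaces spanned by $k$ of the $n$ columns of $H$.

\begin{lem}\label{lem:greedy}
Let $\tau\le1/4$. For each unit vector $x\in V$ there are vectors $x^{(k)}$, $k\in\mathcal K$, of norm at most one, with $x^{(2)}=0$ and $x^{(k^*)}=x$, such that for $k\ge4$ the vectors $x^{(k)}$ and $x^{(k/2)}$ lie in a common member of $\mathcal F_k$, and
\[
\sum_{k\in\mathcal K,\,k\ge4}\|x^{(k)}-x^{(k/2)}\|^2\le1,\qquad
\sum_{k\in\mathcal K}k\,\|x-x^{(k)}\|_\infty^2\le2\tau .
\]
\end{lem}

\begin{proof}
Let $F_0=\{0\}$, let $z_t$ be the orthogonal projection of $x$ onto $F_t$, and put $\xi_t=\|x-z_t\|_\infty$. Choose a coordinate $j$ at which this maximum is attained, and let $F_{t+1}$ be spanned by $F_t$ and $H\delta_j$. We have $x-z_t\in V$, $x-z_{t+1}\perp H\delta_j$ and $\|H\delta_j\|^2\le\tau$. Hence
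\[
\xi_t=|\langle x-z_t,H\delta_j\rangle|=|\langle z_{t+1}-z_t,H\delta_j\rangle|\le\sqrt\tau\,\|z_{t+1}-z_t\| .
\]
The increments $z_{t+1}-z_t$ are mutually orthogonal and their squared norms sum to at most one, so $\sum_t\xi_t^2\le\tau$. The dimension of $F_t\subset V$ grows as long as $\xi_t>0$, so $z_t=x$ for $t\ge d$.

Set $x^{(k)}=z_t$, where $t$ minimizes $\xi_t$ over the $k/2$ integers $k/2-1,\dots,k-2$. These ranges are disjoint for different $k\in\mathcal K$, which gives the second inequality. The first follows from the orthogonality of the increments. Finally, both $x^{(k)}$ and $x^{(k/2)}$ lie in $F_{k-2}$.
\end{proof}

We also need a standard Bennett-type estimate, whose short proof is included.

\begin{lem}\label{lem:mgf}
If $x,w\in\R^n$, $\one^Tw=0$ and $\lambda>0$, then
\[
\ln\Ex\exp(\lambda x^T\Pi w)\le\frac{\lambda^2\|x\|^2\|w\|^2}{n}\exp\big(2\lambda\|x\|_\infty\|w\|_\infty\big).
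\]
\end{lem}

\begin{proof}
The coordinates of $\Pi w$ are negatively associated \cite{JP}. In particular, the mean of a product of positive functions of distinct coordinates, all increasing or all decreasing, is at most the product of the means. Separate the indices with $x_j\ge0$ from those with $x_j<0$ by the Cauchy--Schwarz inequality. This gives
\[
\Ex\exp(\lambda x^T\Pi w)\le\prod_j\big(\Ex\exp(2\lambda x_j\zeta)\big)^{1/2},
\]
where $\zeta$ is a uniformly chosen entry of $w$. Now use $\Ex\zeta=0$, $\Ex\zeta^2=\|w\|^2/n$ and $\eu^t\le1+t+t^2\eu^{|t|}/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lev}]
Put $\ell=\ln(\eu/\tau)\ge1$ and $\beta=\lceil A\ell\rceil\le2A\ell$. We may assume $\beta\tau\le1/4$, since otherwise $\mu>1$. For $k\in\mathcal K$ let
\[
K=\beta k\le n,\qquad u_k=\frac{k}{4\tau n}\le1 .
\]
Write $\|x\|_{(K)}$ for the sum of the $K$ largest absolute entries of $x$, and define the norms
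\[
f_k(x)=\max\big\{K^{-1/2}\|x\|_{(K)},\ u_k^{1/8}\|x\|\big\},\qquad
g_k(w)=\max\big\{\|w\|,\ \sqrt{k/\tau}\,\|w\|_\infty\big\}.
\]

\textit{Step 1: one pair of vectors.} Fix $x,w\in V$ with $f_k(x)\le1$ and $g_k(w)\le1$. Write $x=x'+x''$, where $x'$ keeps the $K$ largest absolute entries. For every permutation,
\[
|x'^T\Pi w|\le\sqrt K\sqrt{\tau/k}=\sqrt{\beta\tau}.
\]
The remainder satisfies $\|x''\|_\infty\le K^{-1/2}$ and $\|x''\|\le u_k^{-1/8}$. Let $\Lambda=\ln(\eu/u_k)\ge1$ and $\lambda=\frac14\Lambda k\sqrt{\beta/\tau}$. Then $2\lambda\|x''\|_\infty\|w\|_\infty\le\Lambda/2$, and Lemma~\ref{lem:mgf} gives
\[
\ln\Ex\exp(\lambda x''^T\Pi w)\le\frac{\lambda^2u_k^{-1/4}\eu^{\Lambda/2}}{n}
=\beta k\Lambda\cdot\frac\Lambda4\,\eu^{(3-\Lambda)/4}\le\beta k\Lambda .
\]
We have $\lambda\sqrt{\beta\tau}=\beta k\Lambda/4$ and $\ln(\eu n/k)\le\ell+\Lambda-1\le\ell\Lambda$. Markov's inequality, applied to $x''^T\Pi w$ at the level $40\sqrt{\beta\tau}$, therefore yields
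\begin{equation}\label{eq:pair}
\Prob\big(x^T\Pi w>41\sqrt{\beta\tau}\big)\le\eu^{-9\beta k\Lambda}\le(\eu n/k)^{-9Ak}.
\end{equation}

\textit{Step 2: all pairs at one scale.} For each $F\in\mathcal F_k$ and each of the two norms, choose a $1/4$-net of the unit ball of $F$ in that norm, consisting of at most $9^k$ points of the ball. Since $|\mathcal F_k|\le(\eu n/k)^k$, there are at most $(\eu n/k)^{2k}81^k\le(\eu n/k)^{7k}$ pairs formed by an $f_k$-net point and a $g_k$-net point. By \eqref{eq:pair}, the probability that some pair exceeds $41\sqrt{\beta\tau}$ is at most $(\eu n/k)^{-2Ak}\le(\eu n)^{-2A}$.

Suppose that no pair does. For $F,F'\in\mathcal F_k$, let $M$ be the maximum of $x^T\Pi w$ over the $f_k$-unit ball of $F$ and the $g_k$-unit ball of $F'$. Replacing $x$ and then $w$ by net points gives $M\le41\sqrt{\beta\tau}+M/2$. Hence
\begin{equation}\label{eq:scale}
x^T\Pi w\le82\sqrt{\beta\tau}\,f_k(x)\,g_k(w)\qquad(x\in F,\ w\in F',\ F,F'\in\mathcal F_k).
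\end{equation}
The matrix $\Pi^T$ is also uniform. Thus \eqref{eq:scale} holds for both $\Pi$ and $\Pi^T$ and for all $k\in\mathcal K$, except on an event of probability at most $2n(\eu n)^{-2A}\le n^{-A}$. The rest of the proof takes place outside this event.

\textit{Step 3: summing the scales.} Let $x,y\in V$ be unit vectors, with approximations from Lemma~\ref{lem:greedy}. All sums over $k$ now run over $k\in\mathcal K$, $k\ge4$. Telescoping gives
\begin{equation}\label{eq:tele}
x^T\Pi y=\sum_k(x^{(k)})^T\Pi\,(y^{(k)}-y^{(k/2)})+\sum_k(y^{(k/2)})^T\Pi^T(x^{(k)}-x^{(k/2)}).
\end{equation}
By Lemma~\ref{lem:greedy},
\[
\sum_kg_k(x^{(k)}-x^{(k/2)})^2\le1+\frac2\tau\sum_kk\left(\|x-x^{(k)}\|_\infty^2+\|x-x^{(k/2)}\|_\infty^2\right)\le13 .
\]
Next let $\tilde x_k$ stand either for $x^{(k)}$ throughout or for $x^{(k/2)}$ throughout. Then
\[
f_k(\tilde x_k)\le K^{-1/2}\|x\|_{(K)}+K^{1/2}\|x-\tilde x_k\|_\infty+u_k^{1/8}.
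\]
We bound the sum of the squares of each of the three terms. The averages $\eta_j=\|x\|_{(j)}/j$ are nonincreasing, and Hardy's inequality gives $\sum_j\eta_j^2\le4\|x\|^2=4$. The square of the first term is $K\eta_K^2\le2\sum_{K/2<j\le K}\eta_j^2$, and these ranges of $j$ are disjoint, so its sum is at most $8$. The second sum is at most $4\beta\tau\le1$ by Lemma~\ref{lem:greedy}. The third is at most $(1-2^{-1/4})^{-1}<7$. By Minkowski's inequality,
\[
\Big(\sum_kf_k(\tilde x_k)^2\Big)^{1/2}\le\sqrt8+1+\sqrt7<7 .
\]
The same estimates hold for $y$. Applying \eqref{eq:scale} to each term of \eqref{eq:tele}, and then the Cauchy--Schwarz inequality, we obtain
\[
x^T\Pi y\le2\cdot82\cdot7\sqrt{13}\,\sqrt{\beta\tau}\le6000\sqrt{A\tau\ell}=\mu .
\]
This proves the norm bound. The last assertion of the theorem follows from a union bound over $P_2,\dots,P_m$ and Lemma~\ref{lem:geom}(c).
\end{proof}

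The dependence on $\tau$ is optimal up to the factor $\sqrt{\ln(\eu/\tau)}$. Indeed, for a centred input $\Ex[\Pi H\Pi^T]=\frac d{n-1}(I-\one\one^T/n)$, so
\[
\Ex\|H\Pi H\|^2\ge\frac1d\,\Ex\operatorname{tr}(H\Pi H\Pi^T)=\frac d{n-1},
\]
which exceeds $\tau$ when all leverages are equal.

The conclusion about excitation extends to an uncentred input satisfying Assumption~\ref{as:const}, with $\tau$ computed after centring. If $v\ne0$ and $Pv$ both lie in $V$, then their centred versions are nonzero and lie in the centred row space.

The theorem has no counterpart for sign perturbations. Take $d$ centred regressors with disjoint supports, each having $1/\tau$ entries $\pm1$. However small the fixed value of $\tau$ is, a random sign sequence is constant on one of the supports with probability tending to one as $d\to\infty$. The diagonal sign matrix $D$ then has $\|HDH\|=1$.

Combining the two theorems with Lemma~\ref{lem:radius} shows that the sets agree to first order with the $\chi^2$ ellipsoid for Gaussian noise of known variance, whose radius is $(1+o(1))\sigma\sqrt d$.

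\begin{cor}
Fix $m$ and $q$, and let the noise be independent with a fixed common law of variance $\sigma^2\in(0,\infty)$. Consider centred inputs with $d\to\infty$. Use either the lists of Theorem~\ref{thm:main}(b) with $d/n\to0$, or the uniform setup with $\tau\to0$. Then for every $\varepsilon\in(0,1)$, with probability tending to one,
\[
\{\theta:\|\theta-\hat\theta\|_X\le(1-\varepsilon)\sigma\sqrt d\}\subset\C\subset\{\theta:\|\theta-\hat\theta\|_X\le(1+\varepsilon)\sigma\sqrt d\}.
\]
\end{cor}

\begin{proof}
By Theorem~\ref{thm:main}(b), or by Theorem~\ref{thm:lev} with $A=1$, the set is $\kappa$-ellipsoidal with probability tending to one, where $\kappa\to1$. Apply Lemma~\ref{lem:radius}(b) conditionally on the permutations.
\end{proof}

\section{Inputs without Bounded Confidence Sets}
\label{sec:neg}

We now show that the threshold in Theorem~\ref{thm:main} is imposed by the problem itself. A \emph{valid method} is any possibly randomized rule $Y\mapsto\C'(Y)\subset\R^d$ that covers $\theta^*$ with probability at least $1-\alpha$, for all $\theta^*$ and all exchangeable noise laws. The events below are assumed measurable. The method is \emph{equivariant} if $\C'(Y+X^T\theta)=\C'(Y)+\theta$, as is the case for all the sets considered so far. Assumption~\ref{as:const} is not imposed in the following definition and theorem.

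\begin{defn}[Return probability]
$\displaystyle\rho(X)=\max_{v\in V,\ v\ne0}\Prob(\Pi v\in V)$.
\end{defn}

\begin{thm}\label{thm:neg}
Let $\alpha\in(0,1)$ be rational.
\begin{enumerate}
\item[(a)] If $\rho(X)\le\alpha$, then some list setup of exact level $1-\alpha$ always gives a bounded set.
\item[(b)] Let $\rho(X)>\alpha$. For every valid method, every exchangeable noise law and every $R>0$, there is a $\theta^*$ such that, with probability at least $1-\alpha/\rho(X)$, the set $\C'(Y)$ contains a point $\theta$ with $\|\theta-\theta^*\|_X>R$. If the method is equivariant, its set is unbounded with at least this probability for every $\theta^*$.
\end{enumerate}
\end{thm}

\begin{proof}
Write $\rho=\rho(X)$. For (a), take a list that contains every permutation equally often, with $q=\alpha m$ an integer. Then $P_1,\dots,P_m$ also contain every permutation equally often. A nonzero $v\in V$ thus has $P_iv\in V$ for at most $\rho m-1<q$ indices $i\ge2$, and Lemma~\ref{lem:geom}(b) applies.

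For (b), let $v$ attain $\rho$ and scale it so that $\|v\|>R$. If $\Pi$ is independent of $N$, then $N+\Pi v$ is exchangeable. Validity for this noise and the parameter $0$ gives
\[
\frac1{n!}\sum_{P:\,Pv\in V}\Prob\big(0\notin\C'(N+Pv)\big)\le\alpha .
\]
The sum has $\rho\,n!$ terms, so one of them is at most $\alpha/\rho$. For the corresponding $P$, define $\theta^*$ by $X^T\theta^*=Pv$. Then $\|\theta^*\|_X>R$, while $0\in\C'(X^T\theta^*+N)$ with probability at least $1-\alpha/\rho$. For an equivariant method, the set $\C'(Y)-\theta^*=\C'(N)$ does not depend on $\theta^*$, and we let $R\to\infty$.
\end{proof}

The input $X=[I_d\ \ 0]$ with $d<n$ satisfies Assumption~\ref{as:const} and has $\nu=n$. The choice $v=\delta_1$ shows that $\rho(X)\ge d/n$. Hence $d\le\alpha n$ is exactly the range in which a valid equivariant method can give bounded sets for all uncentred inputs satisfying Assumption~\ref{as:const}.

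The additional sample for centred inputs cannot always be saved. For $X=[1\ \ 1\ \ {-1}\ \ {-1}]$ we have $d/n=1/4$ but $\rho(X)=1/3$. Finally, $\one\in V$ gives $\rho(X)=1$, so Assumption~\ref{as:const} is necessary at every level.

\section{Concluding Remarks}
\label{sec:conc}

The excitation hypothesis of \cite{KVS} can be replaced by conditions that are checked before any permutation is drawn. If the permutations may depend on the input, a count of samples suffices, and that count is optimal. If they are drawn uniformly, a constant bound on the leverage suffices in every dimension. For an individual input, the comparison of $\alpha$ with the return probability decides whether an equivariant method can always deliver bounded sets.

Some limitations remain. The list of Theorem~\ref{thm:main}(a) is computed in polynomial time, but the well-separated list of part (b) is only shown to exist. The constant in Theorem~\ref{thm:lev} has not been optimized and is too large for numerical use, and we do not know whether the factor $\sqrt{\ln(\eu/\tau)}$ is necessary. We treated the levels $1-q/m$, which include all rational levels, and not the finer subdivision into multiples of $1/m!$ allowed in \cite{KVS}. Lastly, the negative result uses validity under all exchangeable laws. A conservative method that is required to work only for independent, identically distributed noise might need fewer samples.

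\end{document}
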